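# Sharp Vertex Bounds for Approximating Centered Planar Gauges by Polyhedral Ones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carrizosa, Hamacher, Klein and Nickel solve nonconvex planar location problems approximately by replacing each unit ball $K$, up to scaling, with a polygon lying between $(1-\delta)K$ and $K$. Their bound on the resulting finite dominating set is quadratic in the number of vertices. We study how small this number can be made in the worst case.

We first show that, for even $V\ge4$, their Greedy algorithm uses at most $V$ vertices for every norm and every starting point if and only if $\delta\ge\sin^2(\pi/V)$. For every centered unit ball, i.e. one with its centroid at the origin, it uses at most $\lceil\pi/\sqrt\delta\rceil$ vertices.

We then show that no procedure is substantially better. The regular $(V+1)$-gon can be approximated with $V$ vertices exactly when $\delta\ge4\sin^2(\pi/(2V+2))$. For even $V$, the threshold of the regular $(V+2)$-gon is $\tan^2(\pi/(V+2))$. For all sufficiently large $V$, these are, up to linear maps, the unique worst unit balls among centered gauges and among norms, respectively.

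**Key words:** Continuous Location, Polyhedral Gauges, Greedy Algorithm, Lower Bounds, Banach–Mazur Distance, Volume Product

## 1. Introduction

Many planar location problems with polyhedral gauges have a finite dominating set (FDS), so that an optimal location can be found by inspecting a list. Carrizosa, Hamacher, Klein and Nickel [8] proved this for a broad nonconvex model. With $N$ existing facilities, unit balls having at most $V$ vertices, and a feasible region having $v(S)$ vertices, their list has $O(N^2V^2+NVv(S))$ entries. Other gauges are first approximated by polyhedral ones with a relative error $\delta$. The cost of the method thus depends on how small $V$ can be for a given $\delta$.

Two procedures are proposed in [8]. The sandwich procedure comes with an a priori bound of about $\sqrt{8R/\delta}$ vertices, where $R$ is the circumference of the unit ball. This is already $7.08\ldots/\sqrt\delta$ for $R=2\pi$. The Greedy algorithm exceeds the minimum by at most one vertex (see also [1]), but the worst-case value of that minimum is not determined.

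For unit balls with centroid at the origin, the order $\delta^{-1/2}$ is the planar case of a theorem of Naszódi, Nazarov and Ryabogin [13]. The closest exact result known to us concerns norms and $V=4$. Asplund [4] showed that every planar norm is within Banach–Mazur distance $3/2$ of a parallelogram norm. The regular hexagon attains this value, as proved in detail by Lassak [10]; see also the survey [11].

The analogous question for the Hausdorff distance and a given perimeter goes back to Popov (see [6], and [5] for recent bounds). The idea that a regular polygon with one extra vertex should be extremal comes from that setting, and it appears for approximation by subpolygons in [2].

Our aim is to find the exact worst case for gauges. For the Greedy algorithm on norms we obtain the exact threshold for every even $V$. For optimal polygons we obtain lower bounds for every $V$, and we prove that they are exact, for centered gauges and for norms, when $V$ is sufficiently large. This extends Asplund's theorem to all large even $V$. The worst case requires about $\pi/\sqrt\delta$ vertices, which is $\sqrt2$ times as many as the Euclidean norm needs.

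Section 2 shows that the geometric problem is forced by the location problem, and collects the tools. Section 3 treats the Greedy algorithm. Section 4 gives the lower bounds, and Section 5 proves their optimality for large $V$. The last section lists the questions that remain.

## 2. The separator problem – formulation and tools

A *unit ball* is a compact convex set $K\subset\mathbb R^2$ with the origin in its interior. We write $\gamma_K$ for its gauge, $|K|$ for its area and $K^\circ$ for its polar. We call $K$ *centered* if its centroid is the origin. Unit balls of norms are centered. Throughout, $0<\delta<1$ and $\lambda=1-\delta$.

A *$\delta$-separator* of $K$ is a convex polygon $P$ with
$$\lambda K\subseteq P\subseteq K .$$
For $V\ge3$, let $\delta_V(K)\ge0$ be the least error for which there is a separator with at most $V$ vertices. It is invariant under invertible linear maps.

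The model of [8] is
$$\min_{x\in S}F(x):=\Phi\big(x,\gamma_{K_1}(x-a_1),\dots,\gamma_{K_N}(x-a_N)\big).\tag{2.1}$$
Here $S$ is a bounded polygonal region, and $\Phi$ is quasiconcave, as well as nondecreasing and $L$-Lipschitz in the vector of distances. Let $M$ be the largest Euclidean norm of that vector on $S$.

If each $K_k$ is replaced by $\lambda^{-1}P_k$, with $P_k$ a $\delta$-separator, the objective decreases by an amount between $0$ and $\delta LM$ [8, Theorem 3 and its proof]. Every minimizer of the new problem is then $\varepsilon$-optimal for $\varepsilon=\delta LM$. The following converse shows that lower bounds for separators apply to any replacement of a gauge that keeps this guarantee.

THEOREM 1. *Let $K,\tilde K$ be unit balls. Suppose that in every instance of (2.1) with $N=1$ and $K_1=K$, every minimizer obtained after replacing $K$ by $\tilde K$ is $\delta LM$-optimal. Then $\lambda K\subseteq a\tilde K\subseteq K$ for some $a>0$.*

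*Proof.* Take $a_1=0$, $\Phi(x,u)=u-\gamma_{\tilde K}(x)$ and any polygon $S\subseteq K$. Then $L=1$ and $M\le1$, and all points of $S$ are minimizers after the replacement. Hence $\gamma_K-\gamma_{\tilde K}$ oscillates by at most $\delta$ on $K$.

Let $a\le1\le b$ be the best constants with $a\gamma_K\le\gamma_{\tilde K}\le b\gamma_K$. The oscillation equals $b-a$, so $a/b\ge\lambda$. Finally, $(a/b)K\subseteq a\tilde K\subseteq K$. □

We follow boundary points counterclockwise through any number of turns and order them by their polar angle in $\mathbb R$. Let $s\in\{1,2\}$, where $s=2$ is allowed only if $K=-K$. Let $\rho$ advance the polar angle of a boundary point by $2\pi/s$.

For $x\in\partial K$, draw the counterclockwise tangent from $x$ to $\lambda K$, and let $f(x)=f_\delta(x)$ be its second intersection with $\partial K$. The map $f$ is an increasing homeomorphism that commutes with $\rho$. It is continuous and strictly increasing in $\delta$.

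Up to orientation, the Greedy algorithm of [8] iterates $f$ until the polygon can be closed. Started at $x$, it therefore returns $k$ vertices, where $k$ is least with $f^k(x)\ge\rho^sx$.

LEMMA 2. *Let $V=sn\ge3$. A $\delta$-separator with at most $V$ vertices exists if and only if $f^n(x)\ge\rho x$ for some $x$. For $s=2$ it can then be chosen symmetric. Moreover,*
$$\delta_V(K)\ge\delta\iff f_\delta^n(x)\le\rho x\ \text{ for all }x.\tag{2.2}$$

*Proof.* If $f^n(x)\ge\rho x$, the points $x,f(x),\dots$ preceding $\rho x$, together with their images under $\rho$, span such a separator.

Conversely, push the vertices of a separator radially to $\partial K$. Consecutive vertices satisfy $x_{i+1}\le f(x_i)$, so $f^{sn}(x_0)\ge\rho^sx_0$. This is impossible if $f^n<\rho$ everywhere.

Statement (2.2) now follows from continuity and strict monotonicity in $\delta$. □

Let $Q_W$ denote the regular $W$-gon centered at the origin. We use two known inequalities: the Blaschke–Santaló inequality (see [15]) and its polygonal version, due to Meyer and Reisner [12] (see also [3, Theorem 4.1]). Both are applied to $K^\circ$, whose Santaló point is the origin when $K$ is centered.

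THEOREM 3. *A centered unit ball satisfies $|K||K^\circ|\le\pi^2$. If it is a polygon with at most $W$ vertices, then $|K||K^\circ|\le W^2\sin^2(\pi/W)$, with equality only for linear images of $Q_W$.*

Let $J$ be the counterclockwise quarter turn. For a convex polygon $Y$ with the origin in its interior and counterclockwise vertices $y_j$, define $q_j$ by $q_j\cdot y_j=q_j\cdot y_{j+1}=1$. Put
$$A_j=\det(y_j,y_{j+1}),\qquad B_j=\det(q_{j-1},q_j),$$
$$y_j(u)=(1-u)y_j+uy_{j+1},\qquad q_j(t)=(1-t)q_{j-1}+tq_j .$$
Then $\sum A_j=2|Y|$ and $\sum B_j=2|Y^\circ|$. The vectors $q_j(t)$, $t\in\mathbb R$, are exactly those with scalar product $1$ with $y_j$. Since $q_j-q_{j-1}=B_jJy_j$, we have
$$
\begin{aligned}
1-q_j(t)\cdot y_{j-1}(u)&=A_{j-1}B_j\,t(1-u),\\
1-q_j(t)\cdot y_j(u)&=A_jB_j\,(1-t)u .
\end{aligned}\tag{2.3}
$$
For $Y=Q_W$, all products $A_iB_j$ equal $4\sin^2(\pi/W)$.

For a general unit ball we use a diagram. Let $\ell(x)$ be twice the area swept by the radius vector of $K$ up to $x\in\partial K$. Define $\mu(p)$ for $p\in\partial K^\circ$ in the same way. As a pair with $p\cdot x=1$ moves around the origin, $(\ell(x),\mu(p))$ traces a nondecreasing curve $\Gamma$, possibly with horizontal and vertical pieces. This curve has period $(2|K|/s,\,2|K^\circ|/s)$.

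For arbitrary $x\in\partial K$ and $p\in\partial K^\circ$, put $H(x,p)=1-p\cdot x$. Let $U(x,p)$ be the area enclosed by $\Gamma$ and the horizontal and vertical lines through $(\ell(x),\mu(p))$.

LEMMA 4. *Let $(\ell(y),\mu(p))\in\Gamma$, and let $\eta$ be the maximum of $H(\cdot,p)$ on the arc between $x$ and $y$. Then $\eta\le U(x,p)$ and*
$$(1-\eta)U(x,p)\le H(x,p)\le U(x,p).$$

*Proof.* Write $p(x)$ and $x(p)$ for the correspondence given by $\Gamma$, which is single-valued almost everywhere. Then $dx/d\ell=Jp(x)$ and $dp/d\mu=Jx(p)$. For $x\ge y$,
$$H(x,p)=\int_y^x\det(p,p(x'))\,d\ell(x')=\int_y^x\!\int_p^{p(x')}p\cdot x(p')\,d\mu(p')\,d\ell(x').$$
The domain of integration has area $U(x,p)$, and the integrand lies in $[1-\eta,1]$. The case $x\le y$ is symmetric. Applying $H\le U$ at each point of the arc gives $\eta\le U(x,p)$. □

A step from $x$ to $f(x)$ runs along a line $\{z:p\cdot z=\lambda\}$ with $p\in\partial K^\circ$. We call $p$ the *normal* of the step. There is a *contact point* $y$ with $p\cdot y=1$ strictly between $x$ and $f(x)$. By Lemma 4,
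$$\delta\le U(x,p),\ U(f(x),p)\le\delta/\lambda.\tag{2.4}$$

Represent each orbit point by the lowest point of $\Gamma$ with its abscissa, and each contact point by $(\ell(y),\mu(p))$. Consecutive representatives are opposite corners of axis-parallel *boxes*, two for each step. By (2.4), the part of the first box above $\Gamma$ has area at least $\delta$. So does the part of the second box below $\Gamma$.

## 3. The worst case of the Greedy algorithm

The first bound applies to $\Gamma$ the comparison of lengths and slope changes familiar from sandwich methods [7, 14].

THEOREM 5. *For every unit ball $K$ and every starting point, the Greedy algorithm returns at most $\lceil\sqrt{|K||K^\circ|/\delta}\,\rceil$ vertices. For centered $K$ this is at most $\lceil\pi/\sqrt\delta\rceil$.*

*Proof.* If it returns $k$ vertices, the first $k-1$ steps cover less than a full turn. Their $2(k-1)$ boxes have widths $a_i$ and heights $b_i$ with $a_ib_i\ge\delta$, $\sum a_i<2|K|$ and $\sum b_i\le2|K^\circ|$. By the Cauchy–Schwarz inequality,
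$$2(k-1)\sqrt\delta\le\sum\sqrt{a_ib_i}<2\sqrt{|K||K^\circ|}.$$
The second assertion follows from Theorem 3. □

For norms the threshold can be found exactly.

THEOREM 6. *Let $V\ge4$ be even. The Greedy algorithm returns at most $V$ vertices for every norm and every starting point if and only if $\delta\ge\sin^2(\pi/V)$.*

*Proof.* Take $K=Q_V$ and $\delta=\sin^2(\pi/V)$. By (2.3) with $t=u=1/2$, the map $f$ sends each edge midpoint to the next one. For smaller $\delta$, therefore, $V$ steps from a midpoint fall short of a full turn.

Conversely, let $s=2$ and $V=2n$, and suppose that some run returns more than $V$ vertices. Then $f_\delta^n(x)<\rho x$ for some $x$. As the error tends to $1$, a single step tends to a half turn. Hence $f_{\delta'}^n(x)=\rho x$ for some $\delta'\in(\delta,1)$.

This orbit forms a symmetric $V$-gon $Y$ whose sides touch $(1-\delta')K$ at points $y_j(u_j)$, with $0<u_j<1$. Choose $q_j(t_j)\in\partial K^\circ$ supporting $K$ at $y_j$. Its scalar products with the two neighbouring touching points are at most $1-\delta'$. By (2.3),
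$$B_j=B_jt_j+B_j(1-t_j)\ge\frac{\delta'}{A_{j-1}(1-u_{j-1})}+\frac{\delta'}{A_ju_j}.$$
Summing over $j$ and using $1/u+1/(1-u)\ge4$, we obtain
$$2|Y^\circ|\ge4\delta'\sum_j\frac1{A_j}\ge\frac{4\delta'V^2}{2|Y|}.$$
Theorem 3 now gives $\delta<\delta'\le|Y||Y^\circ|/V^2\le\sin^2(\pi/V)$. □

## 4. Lower bounds from regular polygons

We turn to minimum separators. In this section and the next, we put
$$V=sn\ge3,\qquad m=n+1,\qquad W=sm,\qquad \delta^*=\frac{\sin^2(\pi/W)}{\cos^2(\pi/2m)}.$$
Thus
$$\delta^*=4\sin^2\frac{\pi}{2V+2}\quad(s=1),\qquad\delta^*=\tan^2\frac{\pi}{V+2}\quad(s=2).$$

THEOREM 7. *For all such $s$ and $n$, we have $\delta_V(Q_W)=\delta^*$.*

For $s=n=2$ this is the hexagon value of [4, 10], since $1/(1-\delta^*)=3/2$.

*Proof.* Let $\delta=\delta^*$, $c=4\sin^2(\pi/W)$ and $\kappa=\delta/c=1/(4\cos^2(\pi/2m))$. By Lemma 2, it suffices to show that $f^n\le\rho$ everywhere, with equality somewhere.

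For $\sigma\in[0,1]$ put $z_k=\sin(\pi(k+\sigma)/m)$. Then
$$\kappa(z_{k-1}+2z_k+z_{k+1})=z_k.\tag{4.5}$$
Define $u_k=z_k/(z_k+z_{k+1})$ and $t_k=\kappa(z_{k-1}+z_k)/z_k$. For $1\le k\le n-1$ we have $0<t_k<1$ and
$$t_k(1-u_{k-1})=(1-t_k)u_k=\kappa .$$
By (2.3), the points $x_k=y_k(u_k)$, $0\le k\le n-1$, are consecutive points of an orbit.

As $\sigma$ varies, the numbers $u_0,\dots,u_{n-1}$ cover $[0,1]$. The inequality $f^n(x)\le\rho x$ depends only on the orbit of $x$, and it is preserved by the symmetries of $Q_W$. A reflection exchanges $\sigma$ and $1-\sigma$. It is therefore enough to check the inequality at $x_0$ for $\sigma\le1/2$.

In this range, $w=z_0/z_n$ lies in $[0,1]$. Put $r=\kappa(1-w)$. Since $z_m=-z_0$ and $z_{-1}=-z_n$, equation (4.5) with $k=n$ and $k=0$ gives
$$t_n=1-r,\qquad u_0=\frac{\kappa w}{w+r}.$$
The step from $x_{n-1}$ has normal $p=q_n(t_n)$ and contact point $y_n$. By (2.3), $H(y_m,p)=cr$. From $y_{m+1}=(2-c)y_m-y_n$ we get $H(y_{m+1},p)=c+(2-c)cr$. As $\rho x_0=y_m(u_0)$ and $cr=\delta(1-w)$,
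$$\frac{H(\rho x_0,p)}{c}=r+u_0(1+r-cr)=r+u_0\big(w+r+\lambda(1-w)\big)\ge r+\kappa w=\kappa .$$
Thus $H(\rho x_0,p)\ge\delta$. Since $f(x_{n-1})$ is the first point after $y_n$ where $H(\cdot,p)$ reaches $\delta$, we obtain $f^n(x_0)\le\rho x_0$. Equality holds for $\sigma=0$. □

## 5. Finding the worst unit balls

THEOREM 8. *There is an absolute constant $n_0$ such that the following holds for $n\ge n_0$. Let $K$ be centered if $s=1$, and symmetric about the origin if $s=2$. Then $\delta_V(K)\le\delta^*$, with equality if and only if $K$ is a linear image of $Q_W$.*

Fix $s$, and consider any sequence of such unit balls with $n\to\infty$ and $\delta_V(K)\ge\delta^*$. By Theorem 7, it suffices to prove that all but finitely many are linear images of $Q_W$. We put $\delta=\delta^*$, so that by (2.2)
$$f^n(x)\le\rho x\quad\text{for all }x.\tag{5.6}$$
All $o(\cdot)$ terms refer to this sequence and are uniform in the indices.

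The proof has three parts. We first show that $K$ is close to an inscribed $W$-gon. We then show that any difference between the two forces this polygon to have a large volume product. Finally we compare with Theorem 3.

Rescale the axes of the diagram so that $\Gamma$ has period $(2m,2m)$. An area $\delta$ becomes
$$d=\frac{W^2\delta}{|K||K^\circ|}\ge\frac{W^2\sin^2(\pi/W)}{\pi^2}\ge1-O(n^{-2}).\tag{5.7}$$
The *excess* of a box with sides $a,b$ is $a+b-2\sqrt d$. It is nonnegative because $ab\ge d$. By (5.6), the numbers $a+b$ for $n$ consecutive steps sum to at most $4m$. Hence $d\to1$, and these steps have total excess at most $4+o(1)$.

A box of excess $o(1)$ has sides $1+o(1)$, and all but $o(1)$ of its area lies on the prescribed side of $\Gamma$. By monotonicity, $\Gamma$ then runs within $o(1)$ of two sides of the box. These are the bottom and right sides in the first box of a step, and the left and top sides in the second.

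Let $\Gamma_0$ be the staircase whose vertical segments run from $(2j,2j-1)$ to $(2j,2j+1)$ and are joined by horizontal segments. For $\Gamma_0$ and $2/3\le\alpha\le2$, the two equations $U=1$ describe a step
$$\text{from abscissa }2j-\alpha\text{ to }2j+\beta,\ \text{ at ordinate }2j-1+\frac1\alpha,\quad\text{where }\frac1\alpha+\frac1\beta=2.\tag{5.8}$$
The area $U$ depends continuously on the curve and is strictly monotone in each variable off the curve. By (2.4), the steps of $f$ have rescaled areas $1+o(1)$. They therefore obey (5.8) up to $o(1)$, forwards and backwards, whenever $\Gamma$ is $o(1)$-close to $\Gamma_0$ over $[2j-4,2j+4]$.

LEMMA 9. *There are points $w_j\in\Gamma$, $j\in\mathbb Z$, with $w_{j+m}=w_j+(2m,2m)$ and $w_{j+1}-w_j=(2,2)+o(1)$. Between $w_j$ and $w_{j+1}$, the curve $\Gamma$ is $o(1)$-close to the path that goes up by $1$, right by $2$ and up by $1$.*

*Proof.* We join pieces of two orbits into an almost closed sequence of $m$ steps.

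Fix an integer $T\ge1$. Any orbit contains $2T+5$ consecutive steps of total excess $O(T/n)$. After a translation, their endpoints $x_k$, $-T-3\le k\le T+2$, are represented by $(2k+1,2k+1)+o(1)$. On this stretch $\Gamma$ is $o(1)$-close to $\Gamma_0$.

Let $(x'_k)$ be the orbit for which $x'_0$ has abscissa $0$. By induction from (5.8), for $0\le k\le T$ the point $x'_{\pm k}$ has abscissa
$$\pm\Big(2k+1-\frac1{2k+1}\Big)+o(1).$$
Thus $x'_T$ lies $1/(2T+1)+o(1)$ to the left of $x_T$, and $x'_{-T}$ lies the same distance to the right of $x_{-T-1}$. In both pairs the ordinates differ by $o(1)$, since both points lie over the interior of one horizontal segment of $\Gamma_0$.

Take the $2T+1$ steps from $x_{-T-1}$ to $x_T$, followed by the $n-2T$ steps from $x'_T$ to $x'_{n-T}$. These are $m$ steps in all. By (5.6), $x'_{n-T}\le\rho x'_{-T}$. Let $\xi\ge0$ be the sum of the two coordinate differences between the representatives of these last two points.

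The numbers $a+b$ of the $2m$ boxes sum to $4m+2/(2T+1)-\xi+o(1)$. By (5.7),
$$\text{total excess}+\xi=4m(1-\sqrt d)+\frac2{2T+1}+o(1)\le\frac2{2T+1}+o(1).$$
Now let $T$ tend to infinity sufficiently slowly with $n$. Then every excess, and the mismatch at each of the two junctions, is $o(1)$. The representatives of the $m$ contact points, extended periodically, are the required $w_j$. □

Let $y_j\in\partial K$ and $\hat p_j\in\partial K^\circ$ correspond to $w_j$. Let $Y$ be the convex hull of $y_1,\dots,y_W$, and put
$$e_j=\max_{0\le u\le1}\big(1-\gamma_K(y_j(u))\big),\qquad\bar e=\frac1W\sum_{j=1}^We_j,\qquad A=\frac{2|K|}{W}.$$

If $p$ has ordinate halfway between those of $w_j$ and $w_{j+1}$, Lemmas 4 and 9 give $H(\cdot,p)=o(\delta)$ on the arc from $y_j$ to $y_{j+1}$. This arc therefore spans an angle less than $\pi$. Since $\gamma_K(x)\ge p\cdot x$, we also get $e_j=o(\delta)$. Consequently, corresponding sectors of $K$ and $Y$ have area ratio $1+o(1)$.

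The same lemmas give $H(y_{j\pm1},\hat p_j)=(2+o(1))\delta$, so each $y_j$ is a vertex of $Y$. Write $\hat p_j=q_j(\hat t_j)$. With (2.3) we obtain
$$e_j=o(\delta),\quad A_j=(1+o(1))A,\quad B_j=(4+o(1))\frac{\delta}{A},\quad\hat t_j=\frac12+o(1).\tag{5.9}$$

The next proof averages over translates of a sine weight, a device familiar from the IMS localization formula [9].

LEMMA 10. $\;|Y||Y^\circ|\ge W^2\sin^2(\pi/W)+\big(\tfrac14-o(1)\big)W^2\bar e.$

*Proof.* Let $x_k=f^k(y_0)$, and let $p_k$ be the normal of the step ending at $x_k$.

*Step 1: position of the orbit.* By Lemma 9 and (5.8), $f(y_j)$ lies $2/3+o(1)$ to the right of $y_{j+1}$ in the diagram. Likewise $f^{-1}(y_j)$ lies $2/3+o(1)$ to the left of $y_{j-1}$. Induction forwards from $x_0=y_0$, and backwards from $x_n\le y_m$, gives
$$f(y_{k-1})\le x_k\le f^{-1}(y_{k+2})\qquad(1\le k\le n-1).$$
Now redefine $x_n$ to be $y_m$. We still have $H(x_n,p_n)\ge\delta$.

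Define $u_k$ and $g_k\ge0$ by $y_k(u_k)=(1-g_k)x_k$. Then $u_0=0$ and $u_n=1$. For $1\le k\le n-1$,
$$\tfrac13-o(1)\le u_k\le\tfrac23+o(1),\qquad g_k\ge0.3\,e_k.\tag{5.10}$$
The last inequality holds because $1-\gamma_K(y_k(u))$ is concave in $u$ and vanishes at $0$ and $1$.

By (5.8), the ordinate of $p_k$ is within $1/2+o(1)$ of that of $w_k$, for $1\le k\le n$. Hence $H(y_k,p_k)=o(\delta)$, and we can write $(1+h_k)p_k=q_k(t_k)$ with $0\le h_k=o(\delta)$. By (2.3),
$$
\begin{aligned}
A_{k-1}B_k\,t_k(1-u_{k-1})&=1-\lambda(1+h_k)(1-g_{k-1})\ge\delta+\lambda g_{k-1}-h_k,\\
A_kB_k\,(1-t_k)u_k&\ge1-\lambda(1+h_k)(1-g_k)\ge\delta+\lambda g_k-h_k .
\end{aligned}\tag{5.11}
$$

*Step 2: a bound for $h_k$.* The equality in (5.11), together with (5.9), gives $t_k=(1+o(1))/(4(1-u_{k-1}))$. Thus $0<t_k<1$ and
$$|t_k-\hat t_k|\le2|u_{k-1}-\tfrac12|+o(1).$$
The function $t\mapsto\max_{x\in K}q_k(t)\cdot x-1$ is convex, vanishes at $\hat t_k$, and equals $h_k$ at $t_k$. Its values at $0$ and $1$ are $e_{k-1}/(1-e_{k-1})$ and $e_k/(1-e_k)$. Therefore
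$$h_k\le3(e_{k-1}+e_k)|t_k-\hat t_k|\le(e_{k-1}+e_k)\big(6|u_{k-1}-\tfrac12|+o(1)\big).\tag{5.12}$$

*Step 3: a weighted sum along the orbit.* Put $z_k=\sin(\pi k/m)$, so that $z_0=z_m=0$. For $0\le k\le n$ let
$$\omega_k=(z_k+z_{k+1})^2,\qquad u_k^*=\frac{z_k}{z_k+z_{k+1}},\qquad v_k=|u_k-u_k^*|.$$
For $1\le k\le n-1$,
$$\frac{z_k^2}{u_k}+\frac{z_{k+1}^2}{1-u_k}=\omega_k\Big(1+\frac{v_k^2}{u_k(1-u_k)}\Big)\ge\omega_k(1+4v_k^2).$$
For $k=0$ and $k=n$, omit the term with zero numerator. The left side is then $\omega_k$, and $v_k=0$.

From (5.11),
$$B_k\ge\frac{\delta+\lambda g_{k-1}-h_k}{A_{k-1}(1-u_{k-1})}+\frac{\delta+\lambda g_k-h_k}{A_ku_k}.$$
Multiply by $z_k^2$ and sum over $1\le k\le n$. For large $n$, (5.9) and (5.10) yield
$$\sum_{k=0}^nz_k^2B_k\ge\delta\sum_{k=0}^n\frac{\omega_k}{A_k}+\frac1A\Big(3\delta\sum_{k=0}^n\omega_kv_k^2+\frac14\sum_{k=1}^{n-1}\omega_ke_k-7\sum_{k=1}^nz_k^2h_k\Big).\tag{5.13}$$

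Write $E_k=e_k+e_{k+1}=o(\delta)$. We have $z_{k+1}^2\le\omega_k\le4$ and
$$\omega_k|u_k^*-\tfrac12|=\tfrac12|z_k^2-z_{k+1}^2|\le\pi/m .$$
Hence (5.12) gives, for $0\le k\le n-1$,
$$7z_{k+1}^2h_{k+1}\le42\,\omega_kE_kv_k+o(1)E_k\le3\delta\omega_kv_k^2+o(1)E_k.$$
In the last step we used $42E_kv_k\le3\delta v_k^2+147E_k^2/\delta$. Since $\omega_0=\omega_n=o(1)$, inequality (5.13) becomes
$$\sum_{k=0}^nz_k^2B_k\ge\delta\sum_{k=0}^n\frac{\omega_k}{A_k}+\frac1A\sum_{k=0}^n\Big(\frac{\omega_k}4-o(1)\Big)e_k.\tag{5.14}$$

*Step 4: averaging over starting points.* By (5.6), the same argument applies with any $y_j$ in place of $y_0$. Add the $W$ resulting versions of (5.14), and use
$$\sum_{k=0}^nz_k^2=\frac m2,\qquad\sum_{k=0}^n\omega_k=2m\cos^2\frac{\pi}{2m}.$$
After division by $m/2$, the definition of $\delta^*$ gives
$$2|Y^\circ|\ge4\sin^2\frac\pi W\,\sum_{j=1}^W\frac1{A_j}+(1-o(1))\frac{W\bar e}{A}.$$
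Multiply by $2|Y|=\sum A_j=(1+o(1))WA$. The claim follows from $\sum A_j\sum1/A_j\ge W^2$. □

*Proof of Theorem 8.* For large $n$, (5.9) gives $K\subseteq\frac43Y$ and
$$|K\setminus Y|\le\frac12\sum_jA_j\big((1-e_j)^{-2}-1\big)\le3\bar e|Y| .$$
Let $c_Y$ be the centroid of $Y$. Since $K$ is centered,
$$-c_Y=\frac1{|Y|}\int_{K\setminus Y}x\,dx\in3\bar eK\subseteq4\bar eY .$$
Hence $Y-c_Y\subseteq(1+4\bar e)Y$, and so $Y^\circ\subseteq(1+4\bar e)(Y-c_Y)^\circ$. Theorem 3, applied to $Y-c_Y$, yields
$$|Y||Y^\circ|\le(1+4\bar e)^2W^2\sin^2(\pi/W)=W^2\sin^2(\pi/W)+O(\bar e).$$

Since $W\to\infty$, this is compatible with Lemma 10 only if $\bar e=0$ for all large $n$. Then $K=Y$, and Lemma 10 forces equality in Theorem 3. Thus $K$ is a linear image of $Q_W$. □

Solving $\delta\ge\delta^*$ for $n$ in Theorems 7 and 8 gives the exact number of vertices.

COROLLARY 11. *For all sufficiently small $\delta$, the least $V$ such that every centered unit ball has a $\delta$-separator with at most $V$ vertices is*
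$$\Big\lceil\frac{\pi}{2\arcsin(\sqrt\delta/2)}\Big\rceil-1 .$$
*For norms and symmetric separators, and again for all sufficiently small $\delta$, it is*
$$2\Big\lceil\frac{\pi}{2\arctan\sqrt\delta}\Big\rceil-2 .$$
*Both expressions are lower bounds for every $\delta\in(0,1)$.*

## 6. Conclusion and future research topics

For centered gauges, the method of [8] reaches accuracy $\varepsilon<LM$ with at most $\lceil\pi\sqrt{LM/\varepsilon}\,\rceil$ vertices per unit ball, whatever the circumference of the ball. By Theorems 1 and 7, no other polyhedral replacement with the same guarantee can lower the constant $\pi$. The Euclidean norm needs only about $\pi\sqrt{LM/(2\varepsilon)}$ vertices, so the worst gauges double the term $N^2V^2$ in the bound on the FDS.

Theorem 8 also says that, for large even $V$, every planar norm is within Banach–Mazur distance $1/(1-\tan^2(\pi/(V+2)))$ of a norm whose unit ball has at most $V$ vertices, and that this is best possible.

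We have proved Theorem 8 only for large $V$, and the proof supplies no explicit $n_0$. For the remaining even $V\ge4$, Theorems 6 and 7 give
$$\tan^2\frac{\pi}{V+2}\le\sup_{K=-K}\delta_V(K)\le\sin^2\frac\pi V .$$
The lower bound is exact for $V=4$ by Asplund's theorem, and we conjecture that it is exact for every even $V$. The exact threshold of the Greedy algorithm on norms for odd $V$ also remains to be determined.
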